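# Anytime Conversions, Cutting Planes, and Variance-Optimal Rates without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given stochastic gradients with variance $\sigma^2$, a smooth convex loss can be minimized at a rate whose leading term is $\sigma/\sqrt T$. For a non-smooth $G$-Lipschitz loss in $d$ dimensions, known worst-case guarantees replace $\sigma$ by $G+\sigma$ or by $\sigma\sqrt d$. We show that neither replacement is necessary: $\tilde O(\sigma^2/\epsilon^2+d\sigma/\epsilon+d)$ gradients suffice to reach error $\epsilon$, with $G$ appearing only inside logarithms. Our method combines an online learner that also accepts cutting planes with an extension of the anytime online-to-batch conversion. One variant makes every query near-optimal, and another needs no knowledge of $\sigma$. We also prove that a term mixing dimension and noise is unavoidable: $\tilde\Omega(d(\sigma/\epsilon)^{1/4})$ gradients can be necessary. This answers negatively the question of whether $\tilde O(\sigma^2/\epsilon^2+d)$ gradients always suffice.

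## 1 Variance without Smoothness

Let $\mathcal L$ be a convex, $G$-Lipschitz function on a convex body $D\subset\mathbb R^d$ of diameter $B$. We can learn about $\mathcal L$ only through unbiased subgradient estimates with variance at most $\sigma^2$. Noise alone forces $\Omega(\sigma^2B^2/\epsilon^2)$ oracle calls to reach error $\epsilon$, even in one dimension (Nemirovski and Yudin, 1983). We ask when this statistical limit can be attained.

For $L$-smooth losses the answer is known. Lan (2012) obtained the rate $O(LB^2/T^2+\sigma B/\sqrt T)$. Cutkosky (2019) introduced the *anytime* online-to-batch conversion, which queries the running average of an online learner's predictions, so that the queries themselves converge. He used this idea to match Lan's rate up to logarithms without knowing $L$ or $\sigma$. Kavis et al. (2019) and Joulani et al. (2020) removed the logarithms. In all of these results, reducing the noise reduces the leading term in proportion.

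Without smoothness, these methods need order $(G^2+\sigma^2)B^2/\epsilon^2$ calls, so they gain nothing once $\sigma<G$. Randomized smoothing (Duchi et al., 2012) has the same limitation, because it introduces noise of size $G$. Cutting-plane methods depend only logarithmically on $G$. However, they make about $d$ cuts, and estimating each cut accurately gives a total of $\tilde O(d+d\sigma^2B^2/\epsilon^2)$ calls. Marsden et al. (2025) remove the extra factor of $d$ for isotropic noise, and ask whether
$$\tilde O(d+\sigma^2B^2/\epsilon^2)\tag{1}$$
calls suffice under a variance bound alone. Our concern, like theirs, is with guarantees that are uniform over losses, as opposed to asymptotic rates for a fixed loss (Hinder and Jiang, 2026).

We give an online learner that accepts both linear losses and cuts (Section 2), and an anytime conversion for it (Section 3). Together they use
$$\tilde O\left(d+\frac{d\sigma B}{\epsilon}+\frac{\sigma^2B^2}{\epsilon^2}\right)\tag{2}$$
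calls. When $\sigma B\ge\epsilon$, this improves the cutting-plane bound by a factor of order $\min\{d,\sigma B/\epsilon\}$. For $\epsilon\le\sigma B/d$ it meets the statistical limit up to logarithms. To our knowledge, no earlier method does so for general non-smooth losses and general noise. For an additional $\tilde O(GB/\epsilon)$ calls, all subsequent queries are $\epsilon$-optimal, simultaneously for every $\epsilon$. If only the output matters, $\sigma$ need not be known (Section 4).

Finally, we show that (1) is impossible, even for additive Gaussian noise with a fixed covariance (Section 5). Thus a middle term in (2) is necessary. We do not determine its exact form: the exponent of $\sigma B/\epsilon$ is $1$ in our upper bound and $1/4$ in our lower bound.

### 1.1 Notation and Definitions

Norms are Euclidean, and $\|a\|_A=\sqrt{a^\top Aa}$. We fix a minimizer $x^\star$ and write $\Delta(x)=\mathcal L(x)-\mathcal L(x^\star)$. A call at $x$ returns a vector $g$, independent of the past given $x$, with
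$$\mathbb E[g]=\nabla\mathcal L(x),\qquad \mathbb E\|g-\nabla\mathcal L(x)\|^2\le\sigma^2 .$$
Here $\nabla\mathcal L(x)$ is a fixed subgradient at $x$, of norm at most $G$. We count oracle calls only, and treat other computations as exact.

The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms of $d$, $GB/\epsilon$, $1+\sigma B/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability. In the algorithms, in Theorems 1 and 2, and in all upper-bound proofs, we rescale so that $B=1$ and $0\in D$.

We use three standard facts.

**(F1)** Let $\ell\ge1$. From $n\ge C\ell$ calls at $x$, the median-of-means estimator returns a vector within $C\sigma\sqrt{\ell/n}$ of $\nabla\mathcal L(x)$ with probability at least $1-e^{-\ell}$. The estimator does not use $\sigma$ (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). For $\rho\le\sigma$, we write $\mathrm{Mean}(x,\rho)$ for this estimator with $n=O(\ell\sigma^2/\rho^2)$ chosen to give error $\rho$.

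**(F2)** If $X$ is a real log-concave variable with mean zero and variance $s^2>0$, then $\Pr[X\ge0]\ge1/e$, its density is at most $1/s$, and $\Pr[|X|>ts]\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5). The tail bound gives $\mathbb E|X|^j\le e\,j!\,s^j$. Consequently,
$$\Pr[X>s/10]\ge\tfrac14,\qquad\text{and}\qquad \log\mathbb E e^X\le6s^2\ \text{ if }s\le\tfrac12 .$$

**(F3)** Let $v$ have density proportional to $\mathbf 1_K(v)\exp(\Phi(v)-d\|v\|^2/2)$, with $K$ convex and $\Phi$ affine. Its covariance is at most $I/d$ (Brascamp and Lieb, 1976). The same holds for every exponential tilt of this density, so
$$\log\mathbb E\exp\langle e,v-\mathbb Ev\rangle\le\|e\|^2/(2d)\quad\text{for every vector }e.$$

## 2 Online Learning with Cuts

Our learner keeps a log-concave distribution on $D$ and predicts its mean. A linear loss that varies little under this distribution is cheap to absorb by exponential weighting. A linear loss that varies a great deal gives a useful cut, even if it is known only roughly.

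Both operations are classical; see Hazan et al. (2007) for continuous exponential weights and Bertsimas and Vempala (2004) for approximate centroid cuts. Gaussian-weighted centroids appear in Bubeck et al. (2020). Here a single potential pays for both operations. The Gaussian factor divides the cost of noise by $d$, which cancels the factor $d$ coming from volume.

> **Algorithm 1: Tilt-or-Cut Learner**
>
> **Input:** $\eta,\theta>0$ with $\eta\theta\le1/4$. Initialize $K\gets D$ and $\Phi\gets0$.
>
> **Predict:** report the mean $w$ and covariance $A$ of the density proportional to $\mathbf 1_K(v)\exp(\Phi(v)-d\|v\|^2/2)$.
>
> **Tilt$(a,e)$:** set $\Phi(v)\gets\Phi(v)+\eta\langle a+e,w-v\rangle$.
>
> **Cut$(h)$:** set $K\gets K\cap\{v:\langle h,v-w\rangle\le\theta/20\}$.

**Theorem 1.** *Consider any sequence of $S$ tilts and $H$ cuts. Suppose each tilt has $\|a\|_A\le\theta$ and each cut has $\|h\|_A\ge\theta/2$, where $A$ is the covariance at that time. Suppose the final $K$ contains $Q=(1-\gamma)x^\star+\gamma D$ for some $\gamma\in(0,1]$, and let $u$ be the centroid of $Q$. Then*
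$$\sum_{\text{tilts}}\langle a_t+e_t,w_t-u\rangle+\frac H{4\eta}\le\frac{d\log(2/\gamma)}\eta+12\eta\theta^2S+\frac\eta d\sum_{\text{tilts}}\|e_t\|^2 .$$

*Proof.* Let $Z=\int_K\exp(\Phi(v)-d\|v\|^2/2)\,dv$. Initially $Z\le\mathrm{vol}(D)$.

Linear images of log-concave variables are log-concave. By Cauchy–Schwarz, (F2) and (F3), a tilt therefore increases $\log Z$ by at most
$$\tfrac12\log\mathbb E\exp(2\eta\langle a,w-v\rangle)+\tfrac12\log\mathbb E\exp(2\eta\langle e,w-v\rangle)\le12\eta^2\theta^2+\frac{\eta^2\|e\|^2}d .$$
For a cut we have $\theta/20\le\|h\|_A/10$. By (F2) it removes at least a quarter of the mass, so it decreases $\log Z$ by at least $1/4$.

At the end, $Q\subset K$ and $\|v\|\le1$ on $Q$. Jensen's inequality gives
$$Z\ge\gamma^d\,\mathrm{vol}(D)\exp(\Phi(u)-d/2).$$
Since $\Phi(u)=\eta\sum\langle a_t+e_t,w_t-u\rangle$, comparing the two bounds on $Z$ proves the theorem. ∎

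Theorem 1 explains the shape of (2). For $\theta\ge\sigma/\sqrt d$, about $d\theta^2/\epsilon^2$ tilts bring the average regret down to $\epsilon$. There are about $d$ cuts. Each needs accuracy of order $\theta$, rather than $\epsilon$, and so costs about $\sigma^2/\theta^2$ samples. The two totals balance at $\theta^2=\sigma\epsilon$.

## 3 Anytime Conversion with Cuts

Following Cutkosky (2019), we query the point $y=(Wx+w)/(W+1)$, where $x$ is the current average and $W$ is its weight. A related averaging scheme appears in Nesterov and Shikhman (2015).

Cuts create a difficulty for this conversion. The gradient is taken at $y$, while the cut is placed near $w$. We can guarantee that the cut keeps $x^\star$ when the slope
$$s=\langle\nabla\mathcal L(y),w-y\rangle$$
is not too negative. When $s$ is very negative, $y$ is better than $x$ and we can simply move there.

Distinguishing these cases accurately in every round would be too expensive, so we test at a random precision. The test may permit a harmful move. However, it produces a cut with probability proportional to the harm, and the term $H/(4\eta)$ in Theorem 1 pays for these mistakes.

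> **Algorithm 2: Anytime Conversion with Cuts**
>
> **Input:** $x_0\in D$, parameters $\epsilon,\sigma,\delta$, and an integer $T$.
>
> Set $\kappa=\max\{\sqrt{\sigma\epsilon},\,\sigma/\sqrt d\}$, $\ \ell=\log\frac{30TG}{\epsilon\delta}$ and $M=\sigma\sqrt{T/\ell}$.
>
> Start Algorithm 1 with $\theta=100\kappa$ and $\eta=c_0\epsilon/\kappa^2$. Set $x\gets x_0$ and $W\gets T$.
>
> **While** $W<4T$:
>
> 1. Get $w,A$ from the learner. Set $y\gets(Wx+w)/(W+1)$ and $a\gets\mathrm{Mean}(y,\sigma)$.
> 2. If $\|a\|_A\le\theta$, this is a *tilt round*. Draw one new gradient $g$ at $y$ and set $e\gets(g-a)\mathbf 1[\|g-a\|\le M]$. Call Tilt$(a,e)$, and set $x\gets y$ and $W\gets W+1$.
> 3. Otherwise, draw $U$ uniformly from $[0,1]$. Set $\rho\gets\max\{\kappa,\sigma U\}$ and $b\gets\mathrm{Mean}(y,\rho)$.
>    - If $\langle b,w-y\rangle\ge\rho-3\kappa$, this is a *cut round*. Set $h\gets\mathrm{Mean}(y,\kappa)$ and call Cut$(h)$.
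>    - If not, this is a *move round*. Set $x\gets y$.
>
> **Return** $x$.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ for which the following holds. Suppose $0<\epsilon\le\min\{\sigma,G\}$, $\delta\in(0,1)$, $\Delta(x_0)\le\epsilon$, and*
$$T\ge C_0\,\ell\,\frac{d\kappa^2}{\epsilon^2}=C_0\,\ell\max\left\{\frac{d\sigma}\epsilon,\frac{\sigma^2}{\epsilon^2}\right\}.\tag{3}$$
*Then with probability at least $1-\delta$, Algorithm 2 makes $O(T\ell)$ calls, every queried point $y$ satisfies $\Delta(y)\le2\epsilon+G/T$, and the output satisfies $\Delta(x)\le\epsilon/2$.*

*Proof.* Note that $\epsilon\le\kappa\le\sigma$, so $\eta\theta\le1/4$ when $c_0\le1/400$. Put $\gamma=\epsilon/(15G)$, and define $Q$ and $u$ as in Theorem 1. In round $t$, write $\nabla_t=\nabla\mathcal L(y_t)$ and $s_t=\langle\nabla_t,w_t-y_t\rangle$.

We analyze the first $7T$ rounds, and will show that the algorithm stops sooner. Except with probability $21Te^{-\ell}$, every call to Mean in these rounds has its stated accuracy. We stop all martingales below at the first inaccurate call. Each bound will hold simultaneously for all prefixes of the run. We write $H$ and $J$ for the numbers of cut rounds and move rounds in the prefix.

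*Cut rounds.* Since $\|w_t-y_t\|\le1$, the test implies $s_t\ge-3\kappa$. Convexity gives $\langle\nabla_t,x^\star-y_t\rangle\le0$. Hence every $v\in Q$ satisfies
$$\langle h_t,v-w_t\rangle\le\langle\nabla_t,x^\star-w_t\rangle+G\gamma+\kappa\le-s_t+2\kappa\le5\kappa=\theta/20,$$
and $Q$ stays inside $K$. Moreover, (F3) gives
$$\|h_t\|_A\ge\|a_t\|_A-\frac{\sigma+\kappa}{\sqrt d}\ge\theta-2\kappa\ge\theta/2.$$
So Theorem 1 applies to every prefix.

*Tilt rounds.* Let $\mathbb E_t$ condition on everything before $g_t$ is drawn. Then $\mathbb E_t\|g_t-a_t\|^2\le2\sigma^2$, which implies
$$\|e_t\|\le M,\qquad\mathbb E_t\|e_t\|^2\le2\sigma^2,\qquad\|a_t+\mathbb E_te_t-\nabla_t\|\le2\sigma^2/M.$$
We use Freedman's inequality (1975): a martingale with increments bounded by $m$ and total conditional variance at most $V$ stays below $C(\sqrt{V\ell}+m\ell)$, except with probability $e^{-\ell}$. There are at most $3T$ tilts, and we apply the inequality to two sequences:

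- $\langle\mathbb E_te_t-e_t,w_t-u\rangle$, with $m=2M$ and $V=6\sigma^2T$;
- $\|e_t\|^2-\mathbb E_t\|e_t\|^2$, with $m=M^2$ and $V=6M^2\sigma^2T$.

With our choice of $M$, the results are
$$\sum_{\text{tilts}}\langle\nabla_t-a_t-e_t,w_t-u\rangle\le C\sigma\sqrt{T\ell},\qquad\sum_{\text{tilts}}\|e_t\|^2\le C\sigma^2T.$$
We have $\|u-x^\star\|\le\gamma$, $\sigma^2/d\le\kappa^2$ and $\log(2/\gamma)\le\ell$. Theorem 1 therefore yields
$$\sum_{\text{tilts}}\langle\nabla_t,w_t-x^\star\rangle\le-\frac H{4\eta}+\frac{d\ell}\eta+C\eta\kappa^2T+C\sigma\sqrt{T\ell}+\frac{\epsilon T}5 .\tag{4}$$

*Move rounds.* In each round that reaches step 3, let $q_t$ be $(s_t+\kappa)/(2\sigma)$ clipped to $[0,1]$. This number is determined before $U_t$ is drawn. If the round is a move, then $s_t<2\rho_t-3\kappa$, and so
$$s_t+\kappa<2(\rho_t-\kappa)\le2\sigma U_t .$$
Thus a move has $s_t+\kappa\le2\sigma q_t$, and the event $U_t<q_t$ forces a cut.

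For fixed $q\in[0,1]$ we have $\mathbb E\exp(-\mathbf 1[U<q])\le e^{-q/2}$. Hence $\exp\sum_t(q_t/2-\mathbf 1[U_t<q_t])$ is a nonnegative supermartingale. By its maximal inequality, $\sum q_t\le2(H+\ell)$ except with probability $e^{-\ell}$. It follows that
$$\sum_{\text{moves}}s_t\le-\kappa J+4\sigma(H+\ell).\tag{5}$$

*Telescoping.* In every round $w-y=W(y-x)$, so convexity gives
$$W\Delta(y)-W\Delta(x)\le s.$$
A move therefore increases $W\Delta(x)$ by at most $s_t$. A tilt increases it by at most $s_t+\Delta(y_t)\le\langle\nabla_t,w_t-x^\star\rangle$. A cut leaves it unchanged. Its initial value is at most $\epsilon T$, so (4) and (5) give
$$W\Delta(x)+\kappa J+\Big(\frac1{4\eta}-4\sigma\Big)H\le\epsilon T+\frac{d\ell}\eta+C\eta\kappa^2T+C\sigma\sqrt{T\ell}+\frac{\epsilon T}5+4\sigma\ell .$$
Since $\kappa^2\ge\sigma\epsilon$, we have $1/\eta\ge\sigma/c_0$, and the coefficient of $H$ is at least $1/(8\eta)$. Choose $c_0$ small enough that $C\eta\kappa^2\le\epsilon/5$. Then choose $C_0$ large enough that (3) makes each of the three terms containing $\ell$ at most $\epsilon T/5$. We obtain
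$$W\Delta(x)+\kappa J+\frac H{8\eta}\le2\epsilon T.\tag{6}$$

In particular, $J\le2T\epsilon/\kappa$ and $H\le T\epsilon^2/\kappa^2$. At most $3T\epsilon/\kappa\le3T$ rounds reach step 3, so the algorithm stops within $6T$ rounds.

Since $W\ge T$, (6) gives $\Delta(x)\le2\epsilon$ throughout. Since $\|y-x\|\le1/T$, every query has $\Delta(y)\le2\epsilon+G/T$. At termination $W=4T$, so $\Delta(x)\le\epsilon/2$.

*Counting calls.* Steps 1 and 2 cost $O(T\ell)$ in total. The vectors $h_t$ cost
$$O(H\ell\sigma^2/\kappa^2)=O(T\ell\sigma^2\epsilon^2/\kappa^4)=O(T\ell).$$
Each $b_t$ costs $O(\ell\sigma^2/\rho_t^2)$. The successive values of $\sigma^2/\rho^2$ are i.i.d., have mean at most $2\sigma/\kappa$, and are bounded by $\sigma^2/\kappa^2\le d\le T/\ell$. The sum of the first $\lfloor3T\epsilon/\kappa\rfloor$ of them has mean at most $6T$. By Bernstein's inequality, this sum is $O(T)$ except with probability $e^{-\ell}$.

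The total failure probability is at most $(21T+4)e^{-\ell}\le\delta$. ∎

Restarting Algorithm 2 gives our main upper bound.

**Corollary 1.** *For any $\sigma\ge0$ and $0<\epsilon\le GB$, there is an algorithm that, with probability at least $1-\delta$, returns $x$ with $\Delta(x)\le\epsilon$ after*
$$\tilde O\left(d+\frac{d\sigma B}\epsilon+\frac{\sigma^2B^2}{\epsilon^2}\right)$$
*oracle calls.*

*Proof.* Every point has $\Delta\le G$. In epoch $k=0,1,\dots$, run Algorithm 2 from the previous output with accuracy $\epsilon_k=2^{-k}G$, noise bound $\max\{\sigma,\epsilon_k\}$, and failure probability $\delta/(2(k+1)^2)$. Use the smallest $T$ satisfying (3).

By Theorem 2, epoch $k$ costs $\tilde O(d+d\sigma/\epsilon_k+\sigma^2/\epsilon_k^2)$ and ends with error at most $\epsilon_{k+1}$. Sum over the $\lceil\log_2(G/\epsilon)\rceil$ epochs. ∎

Longer epochs control the queries as well. Raginsky and Rakhlin (2011) study convergence of the queries from the standpoint of oracle complexity. Liu et al. (2024) call the following high-probability form a uniform last-iterate guarantee.

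**Corollary 2.** *There is an algorithm, given neither a horizon nor a target accuracy, with the following guarantee. With probability at least $1-\delta$, simultaneously for all $\epsilon\in(0,GB]$, every query after the first*
$$\tilde O\left(d+\frac{(G+d\sigma)B}\epsilon+\frac{\sigma^2B^2}{\epsilon^2}\right)$$
*is $\epsilon$-optimal.*

*Proof.* Run the epochs of Corollary 1 forever, with the added requirement $T\ge G/\epsilon_k$ in epoch $k$. Every query in that epoch then has error at most $3\epsilon_k$. Sum the costs of the epochs with $3\epsilon_k>\epsilon$. ∎

Thus, after $\tilde O(d)$ initial calls, the $t$th query has error
$$\tilde O\left(\frac{\sigma B}{\sqrt t}+\frac{(G+d\sigma)B}t\right).$$
The Lipschitz constant now multiplies only a lower-order term, as the smoothness constant does in accelerated rates.

## 4 Adaptivity

When only the output is judged, we can dispense with knowledge of $\sigma$. We try a grid of guesses and merge the results by bisection, which requires neither function values nor a noise bound.

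**Corollary 3.** *Fix $p\ge1$ and let $\Lambda=C_p\log^4(N/\delta)$ for a sufficiently large constant $C_p$. If $\delta\le1/2$ and $N\ge\Lambda d$, there is an algorithm that does not know $\sigma$, makes at most $N$ calls, and with probability at least $1-\delta$ returns $x$ with*
$$\Delta(x)\le\mathrm{polylog}(N/\delta)\left(\frac{\sigma B}{\sqrt N}+\frac{d\sigma B}N+\frac{GB}{N^p}\right).$$

*Proof.* Let $J=\lceil p\log_2N\rceil$ and $r=\min\{N/(\Lambda d),\sqrt{N/\Lambda}\}\ge1$. For $j=0,\dots,J$, run Corollary 1 with target $\epsilon_j=2^{-j}G$, noise guess $r\epsilon_j$, and failure probability $\delta/2$. If a run would exceed $N/(2J+2)$ calls, stop it and let it return an arbitrary point of $D$.

Consider the largest $j$ with $r\epsilon_j\ge\sigma$. This run has at most $J$ epochs, each with $\ell=O(p\log(N/\delta))$ and $T=O(\ell N/\Lambda)$. With probability at least $1-\delta/2$ it uses $O(J\ell^2N/\Lambda)$ calls, which is within its budget, and has error at most $\max\{2\sigma/r,G/N^p\}$. If no such $j$ exists, then $G<\sigma/r$ and every candidate satisfies this bound.

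To merge two candidates, bisect the segment between them $J$ times. At each midpoint, apply (F1) with $\lfloor N/(2J^2)\rfloor$ calls, and keep the half in the estimated descent direction. Return any point of the final segment. With probability at least $1-\delta/2$, all estimates in all $J$ merges have error at most $\rho=CJ\sigma\sqrt{\log(J/\delta)/N}$.

By convexity, discarding a half of length $\lambda$ raises the minimum over the remaining segment by at most $\rho\lambda$. Each merge therefore loses at most $\rho+2^{-J}G$ relative to the better of its two inputs. Adding these losses over the $J$ merges proves the claim. ∎

## 5 Dimension and Noise Do Not Separate

We now show that the costs of dimension and noise cannot simply be added.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d,k\ge2$ be integers, and suppose*
$$k^4\log d\le c\min\{d,\sigma/\epsilon\},\qquad G\ge d\epsilon.$$
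*Consider convex $G$-Lipschitz losses on $\mathbb R^d$ that have a minimizer in the unit ball. Any randomized algorithm that finds an $\epsilon$-optimal point with probability at least $2/3$, for every such loss and every oracle of variance at most $\sigma^2$, needs more than*
$$\frac{dk}{16\log(3d)}$$
*calls. This holds even if queries are unrestricted and the noise is additive Gaussian with a fixed, known covariance.*

The hard loss is the maximum of a Nemirovski (1994) function and a penalty for leaving a random subspace. Marsden et al. (2022) use a similar construction, together with the linear independence of informative queries, to prove lower bounds for algorithms with limited memory.

Our algorithms have unlimited memory, and it is the noise that hides the subspace. The algorithm must locate that subspace along $k-1$ independent directions. We show that this takes order $dk$ bits beyond what the noisy gradients provide.

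*Proof.* Fix an algorithm that makes $N\le dk/(16\log(3d))$ calls. Taking $c$ small ensures that $d$ exceeds any required absolute constant.

*The instance.* Let $p=\lceil C_1k^4\log d\rceil$ for a large absolute constant $C_1$, and let $m=d-p$. For small $c$ we have $p\le d/2\le m$. Write points as $(y,z)\in\mathbb R^p\times\mathbb R^m$, and set
$$\mu=\frac1{16\sqrt k},\qquad r=\frac\mu k,\qquad\beta=30k,\qquad\Gamma=4\beta\sqrt m.$$
Independently draw uniform unit vectors $v_1,\dots,v_k\in\mathbb R^p$ and rows $a_1,\dots,a_m\sim N(0,\beta^2I_p)$. Define
$$F(y,z)=\max\Big\{\max_{j\le k}\big(\langle v_j,y\rangle-jr\big),\ \ 2\|y\|-2,\ \ \max_{i\le m}|\Gamma z_i-\langle a_i,y\rangle|-4\mu\Big\}.$$
We call $\langle v_j,y\rangle-jr$ *wall $j$*. Each absolute value counts as two affine pieces. The oracle selects a maximizing piece, breaking ties in a fixed order. It returns a fixed subgradient of that piece, plus $N(0,k\beta^2I_p)$ noise in the $y$ coordinates.

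The actual loss and oracle are these multiplied by $\epsilon/\mu$. Their variance is
$$(\epsilon/\mu)^2pk\beta^2=O(C_1\epsilon^2k^8\log d)\le\sigma^2.$$

Let $y^\star=-\sum_jv_j/(2\sqrt k)$ and $z_i^\star=\langle a_i,y^\star\rangle/\Gamma$. By concentration, with probability at least $0.99$ we have $|\langle v_i,v_j\rangle|\le1/(2k)$ for all $i\ne j$, and $\|a_i\|\le\Gamma$ for all $i$.

The condition on the $v_j$ gives $\|y^\star\|^2\le3/8$ and $\langle v_j,y^\star\rangle\le-4\mu$. Hence $F(y^\star,z^\star)=-4\mu=\min F$. Given such $v_j$, we have $\mathbb E\|z^\star\|^2\le3/128$, so $\|z^\star\|^2\le5/8$ except with probability $3/80$. The condition on the rows bounds the scaled Lipschitz constant by $2\Gamma\epsilon/\mu\le3840k^{3/2}\sqrt d\,\epsilon\le d\epsilon$.

The instance is therefore admissible with probability at least $0.9$. A correct algorithm must output a point with $F\le-3\mu$ with probability at least $0.6$.

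We strengthen the oracle as follows. It reports the *label* of the selected piece. For wall $j$ it reveals $v_j$ exactly. For a piece of row $i$ it reveals $a_i+\xi_t$, where the $\xi_t\sim N(0,k\beta^2I_p)$ are independent. The original oracle can be simulated from these answers. There are $k+1+2m\le3d$ labels.

*Success requires $k-1$ independent directions.* Let $t_j$ be the first time a wall with index at least $j$ is selected, with $t_j=\infty$ if there is none. Treat the output as an unanswered query at time $N+1$.

Let $F_j$ be $F$ with walls $j,\dots,k$ deleted. Run the algorithm on $F_j$ with the same random seed and noise. This run is independent of $v_j,\dots,v_k$. Its queries agree with the true queries up to and including time $t_j$.

For a fixed subspace $V\subset\mathbb R^p$ of dimension at most $k$ and a uniform unit vector $v$, concentration on the sphere gives
$$\Pr\big[\|P_Vv\|>\sqrt{k/p}+s\big]\le2e^{-c'ps^2},$$
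where $P_V$ is the orthogonal projection and $c'$ is an absolute constant. We have $pr^2\ge(C_1/256)k\log d$ and $N+1\le d^2$. A union bound over at most $k^2(N+1)^k$ choices shows that the following holds with probability at least $0.99$:
$$\|P_Vv_l\|\le r/16\tag{7}$$
for all $l\ge j$ and every $V$ spanned by the $y$-parts of at most $k$ queries of the run on $F_j$.

Assume (7), and suppose the output has $F\le-3\mu$. Its $y$-part then satisfies $\|y\|\le1$ and $\langle v_k,y\rangle\le-2\mu$. By (7), it cannot be the output of the run on $F_k$. Hence $t_k\le N$, and all the $t_j$ are finite.

A wall can be selected only where it is at least $2\|y\|-2$, so $\|y_{t_j}\|\le2$. By (7), $|\langle v_l,y_{t_j}\rangle|\le r/8$ for all $l\ge j$. Wall $j$ therefore exceeds all later walls at this query, and it is the selected piece. Its value is negative, so comparison with the row pieces gives
$$|\Gamma z_{t_j,i}-\langle a_i,y_{t_j}\rangle|\le4\mu\qquad\text{for all }i\le m,\ j\le k.\tag{8}$$

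For $j\ge2$, comparison with wall $j-1$ gives $\langle v_{j-1},y_{t_j}\rangle\le-7r/8$. Put $V=\mathrm{span}(y_{t_1},\dots,y_{t_{j-1}})$. These vectors come from queries of the run on $F_{j-1}$, so (7) implies
$$\mathrm{dist}(y_{t_j},V)\ge|\langle v_{j-1},y_{t_j}-P_Vy_{t_j}\rangle|\ge\frac{7r}8-\frac r8\ge\frac r2.\tag{9}$$

*Such queries are unlikely.* Fix the vectors $v_j$ and the algorithm's seed. For each sequence $\lambda$ of $N$ labels, define a *scripted run* in which the oracle answers according to $\lambda$, whether or not those pieces are maximal. If necessary, extend the algorithm arbitrarily to inconsistent transcripts. The true run coincides with the scripted run of its own label sequence.

Fix a script in which all the $t_j$ are finite. The script determines these times. It also determines the number $n_i$ of noisy observations of each row $i$. Since $N/k\le m/2$, at least $m/2$ rows have $n_i\le k$.

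Condition on all noisy row observations in this scripted run. This determines all its queries. Because the labels were fixed in advance, the rows remain independent Gaussians, with covariances
$$\frac{\beta^2}{1+n_i/k}\,I_p.$$

Suppose these queries satisfy the distance bound in (9), and take a row with $n_i\le k$. Expose $\langle a_i,y_{t_j}\rangle$ successively for $j=2,\dots,k$. Given the earlier values, each is Gaussian with standard deviation at least $\beta r/(2\sqrt2)$. Its probability of lying in the interval of length $8\mu$ required by (8) is at most
$$\frac{8\mu\cdot2\sqrt2}{\sqrt{2\pi}\,\beta r}=\frac{16k}{\sqrt\pi\,\beta}<\frac1e.$$
So this scripted run satisfies both (8) and the distance bound with probability at most $e^{-(k-1)m/2}\le e^{-dk/8}$.

Summing over scripts, the true run satisfies both with probability at most
$$(3d)^Ne^{-dk/8}\le e^{-dk/16}.$$
The algorithm thus succeeds with probability at most $0.01+e^{-dk/16}<0.6$, a contradiction. ∎

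**Corollary 4.** *No algorithm achieves (1). In particular, on the unit ball with $\sigma=\sqrt d\,\epsilon$ and $G=d\epsilon$, the expression (1) is $\tilde O(d)$, while $\tilde\Omega(d^{9/8})$ calls are necessary.*

*Proof.* Apply Theorem 3 with $k=\lfloor(c\sqrt d/\log d)^{1/4}\rfloor$. ∎

More generally, the lower bound $\tilde\Omega(d(\sigma/\epsilon)^{1/4})$ exceeds $\sigma^2/\epsilon^2$ until $\sigma/\epsilon$ reaches about $d^{4/7}$. The number of samples after which the statistical rate can be guaranteed therefore lies between $d^{8/7}$ and $d^2$, up to logarithms.

## 6 Conclusion

In finite dimension, the rate $\tilde O(\sigma B/\sqrt T)$ does not require smoothness or any assumption on the noise beyond its variance. It can be attained at every query, or at the output without knowledge of $\sigma$. The initial cost of reaching this rate is polynomial in $d$, and it is necessarily superlinear.

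The main remaining question is the correct exponent in the mixed term $d(\sigma B/\epsilon)^\alpha$, which our results place in $[1/4,1]$. Our analysis does not exploit the slow movement of the queries to reuse local gradient information. Since stability leads to acceleration for smooth losses, it may also improve this term. It is also open whether Corollaries 2 and 3 can be achieved by a single algorithm.
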